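# Locality of Fluctuations in Linearized Power Systems under Stochastic Disturbances

Claude

*Autonomous unpublished manuscript*

**Abstract.** For the linearized swing equations of a lossless network with independent white-noise disturbances, the invariant variances are known explicitly when the disturbance-damping ratio is the same at all nodes. We ask what remains of these formulas when the ratio is uniform only within distance $r$ of the node or line of interest. Size and topology are arbitrary. Line weights, weighted degrees and damping are assumed bounded above and below, and inertia bounded above. The nodes beyond distance $r$ carry a share $O(r^{-3})$ of every frequency variance and a share $O(r^{-1})$ of the average line variance, and both orders are sharp. An individual line can behave differently. We bound its remote share from both sides, up to error terms, by the drop in its effective resistance when the remote nodes are merged. If balls of radius $s$ have $O(s^\alpha)$ nodes, the worst remote share is of order $r^{\alpha-2}$ for $1\le\alpha<2$ and $1/\log r$ for $\alpha=2$, and it does not decay for $\alpha>2$. For a unit tie line between the centres of two large unit square meshes it is asymptotic to $\pi/\log r$. For growing balls of an infinite network, the remote contribution tends to the free minus the wired effective resistance.

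## 1 Introduction

The disturbances acting on a large power grid differ from region to region. An operator may know them well in one area and have only rough bounds elsewhere. It is therefore important to know which fluctuations are determined by nearby data.

Wang et al. (2023) measured fluctuations by the variances in the invariant distribution of the linearized swing equations. For a uniform disturbance-damping ratio, they showed that the frequency variance at a node depends only on this ratio and the inertia of that node. They also expressed the variances of the phase angle differences through the cycle space. For non-uniform ratios they obtained bounds in terms of the smallest and the largest ratio in the network. In these bounds a remote node counts as much as a neighbour, although in their case study the lines far from the strongly disturbed nodes are hardly affected.

Several other results bear on this observation. Wu et al. (2023) derived spectral formulas for a uniform damping-inertia ratio and evaluated them on complete graphs and stars. Haehne et al. (2019) found that the variance of frequency increments decays exponentially along chains with large inertia, and they expected a power law when slow modes dominate. Spatial decay of solutions of Lyapunov equations was studied by Motee and Sun (2017) and Duan et al. (2022). Their arguments for the infinite horizon use exponential stability, whereas the stability margin of a power network can tend to zero with its size.

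The closest results come from statistical mechanics, where half the disturbance-damping ratio is a temperature and locality is called local equilibrium. Bonetto et al. (2004) proved local equilibrium for identical oscillators on a cubic lattice with an on-site potential, by explicit diagonalization. They left non-uniform damping as a hypothesis. Bernardin et al. (2012) removed the on-site potential, with an additional logarithm in the error.

Here we treat all topologies, with heterogeneous weights, damping and inertia subject only to the bounds of Assumption 2.1. The results are as follows.

1. The part of the network beyond distance $r$ changes a frequency variance by $O(r^{-3})$, for bounded ratios. Averaged over the lines, the remote share of the line variances is $O(r^{-1})$. Both orders are sharp.
2. For a given line, the remote share is estimated from both sides by the new cycles that appear when the remote nodes are merged.
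3. The worst remote share is determined, up to constants, for every polynomial growth rate of the network. Quadratic growth is critical.
4. For growing balls of an infinite network, all line variances are local if and only if every harmonic function of finite energy is constant. In particular, local equilibrium can fail.

To our knowledge these results are new. The tools are classical: cutoff estimates of Caccioppoli type, the exponential weights of Combes and Thomas (1973), and the theory of electrical networks (Lyons and Peres, 2016).

Section 2 states the model and the problem, and Section 3 derives the contribution of each node. Section 4 gives the bounds valid for every topology. Section 5 treats a given line, and Section 6 the role of the topology. Examples follow in Section 7 and conclusions in Section 8.

## 2 Models and problem formulation

### 2.1 The linearized model

Let $(\mathcal V,\mathcal E)$ be a finite connected graph with $n$ nodes. A line $e=(j,k)$ has weight $w_e=w_{jk}=l_{jk}\cos\delta^*_{jk}>0$, where $l_{jk}$ is its capacity and $\delta^*$ is the synchronous state. Let $L$ be the weighted Laplacian, $M=\operatorname{diag}(m_j)$ the inertia matrix and $D=\operatorname{diag}(d_j)$ the damping matrix. The deviations from the synchronous state satisfy

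$$
\mathrm d\delta=\omega\,\mathrm dt,\qquad M\,\mathrm d\omega=-(L\delta+D\omega)\,\mathrm dt+\operatorname{diag}(b_j)\,\mathrm d\mu, \tag{1}
$$

where $\mu$ is a standard Brownian motion in $\mathbb R^n$. The disturbance-damping ratio at node $j$ is $\eta_j=b_j^2/d_j$.

Let $\mathbf 1_j$ be the $j$th unit vector. For $e=(j,k)$ put $f_e=\mathbf 1_j-\mathbf 1_k$ and $\delta_e=f_e^\top\delta$. The effective resistance of $e$ is $R_e=f_e^\top L^\dagger f_e$. We call a real vector $f$ *balanced* if its entries sum to zero. All variances refer to the invariant distribution.

If $\eta_j=\eta$ for all $j$, then Theorems 4.3 and 4.6 of Wang et al. (2023) give, for balanced $f$,

$$
\operatorname{Var}\omega_i=\frac{\eta}{2m_i},\qquad \operatorname{Var}(f^\top\delta)=\frac\eta2\,f^\top L^\dagger f. \tag{2}
$$

In particular, $\operatorname{Var}\delta_e=\eta R_e/2$.

### 2.2 Problem formulation

Distances are numbers of lines, and the distance from a line is measured from its nearer end. For a node or line $x$ and an integer $r$, put

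$$
B_r(x)=\{j:\operatorname{dist}(x,j)<r\},\qquad S_r(x)=\mathcal V\setminus B_r(x).
$$

The following assumption is in force throughout.

**Assumption 2.1.** There is $K\ge1$ such that, for all lines $e$ and nodes $j$,

$$
w_e\ge K^{-1},\qquad \sum_k w_{jk}\le K,\qquad K^{-1}\le d_j\le K,\qquad 0<m_j\le K.
$$

**Problem 2.2.** Suppose that the ratio is uniform only on $B_r(x)$. How large can the error in (2) be at $x$, uniformly in the size of the network?

The letters $C,c$ denote positive constants that depend only on $K$, unless stated otherwise. For $u\in\mathbb C^n$ we write

$$
\|u\|_S^2=\sum_{j\in S}|u_j|^2,\qquad \|u\|=\|u\|_{\mathcal V},\qquad E(u)=u^*Lu=\sum_{(j,k)\in\mathcal E}w_{jk}|u_j-u_k|^2.
$$

Products such as $\psi u$ are taken entrywise. Note that $\|L\|\le2K$ and $K^{-1}\le R_e\le K$.

## 3 Derivation of the contributions of the nodes

For $\xi>0$ let

$$
Z=Z(\xi)=L-\xi^2M+\mathrm i\xi D.
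$$

Since $\operatorname{Im}u^*Zu\ge\xi\|u\|^2/K$, the inverse $G=Z^{-1}$ exists and $\|G\|\le K/\xi$. Moreover $G^\top=G$. For nodes $i,j$ and balanced $f$, define

$$
k_i(j)=\frac{2m_id_j}{\pi}\int_0^\infty\xi^2|G_{ji}|^2\,\mathrm d\xi,\qquad a_f(j)=\frac{2d_j}{\pi}\int_0^\infty|(Gf)_j|^2\,\mathrm d\xi.
$$

We write $k_i(S)$ and $a_f(S)$ for the sums over $j\in S$, and $a_e=a_{f_e}$. The next lemma is the usual superposition principle; compare Bonetto et al. (2004, Section 3).

**Lemma 3.1.** *The variances satisfy*

$$
\operatorname{Var}\omega_i=\frac1{2m_i}\sum_j\eta_jk_i(j),\qquad \operatorname{Var}(f^\top\delta)=\frac12\sum_j\eta_ja_f(j), \tag{3}
$$

*where $k_i(\mathcal V)=1$ and $a_f(\mathcal V)=f^\top L^\dagger f$.*

*Proof:* Both quantities are outputs of a Hurwitz system (Wang et al., 2023, Theorem 3.2). Their frequency responses to the $j$th noise are $\mathrm i\xi b_jG_{ij}$ and $b_j(Gf)_j$. Parseval's identity gives (3). The coefficients do not depend on the $b_j$, so their sums follow from (2) with all $\eta_j=1$. $\square$

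Suppose that $\eta_j=\eta$ outside $S$, while the ratios in $S$ range over $[\underline\eta,\overline\eta]$. By (3), the error $\operatorname{Var}\delta_e-\eta R_e/2$ ranges over exactly the interval

$$
\Big[\tfrac12(\underline\eta-\eta)\,a_e(S),\ \tfrac12(\overline\eta-\eta)\,a_e(S)\Big].
$$

For the frequency, the same holds with $k_i(S)/m_i$ in place of $a_e(S)$. Problem 2.2 thus asks for the *remote shares* $k_i(S_r(i))$ and $a_e(S_r(e))/R_e$.

Two lemmas replace the missing stability margin. Put $N(v)=E(v)+\xi\|v\|^2$.

**Lemma 3.2.** *For all $\xi>0$, $u,v\in\mathbb C^n$ and $\psi\in\mathbb R^n$,*

$$
N(v)\le C|v^*Zv|, \tag{4}
$$

$$
N(\psi u)\le C_1\big(|(\psi^2u)^*Zu|+T\big),\qquad T=\sum_{(j,k)\in\mathcal E}w_{jk}(\psi_j-\psi_k)^2(|u_j|^2+|u_k|^2), \tag{5}
$$

*where $C_1$ depends only on $K$.*

*Proof:* We have $\xi\|v\|^2\le K\operatorname{Im}v^*Zv$. If $\xi\le1$, then $E(v)\le\operatorname{Re}v^*Zv+K\xi\|v\|^2$. If $\xi\ge1$, then $E(v)\le2K\xi\|v\|^2$. This proves (4).

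Now let $v=\psi u$. The terms with $M$ and $D$ cancel in $v^*Zv-(\psi^2u)^*Zu$. Expanding line by line, this difference equals

$$
E(v)-(\psi^2u)^*Lu=\sum_{(j,k)\in\mathcal E}w_{jk}\Big[(\psi_j-\psi_k)^2\operatorname{Re}(\bar u_ju_k)+\mathrm i(\psi_j^2-\psi_k^2)\operatorname{Im}(\bar u_ju_k)\Big]. \tag{6}
$$

Furthermore,

$$
(\psi_j+\psi_k)\operatorname{Im}(\bar u_ju_k)=\operatorname{Im}\big[(\bar u_j+\bar u_k)(v_k-v_j)\big].
$$

Hence the modulus of (6) is at most $T/2+(2TE(v))^{1/2}$. Inserting this into (4) and using Young's inequality gives (5). $\square$

Fix $c_0\in(0,1]$ with $16KC_1c_0^2\le1$, and put

$$
\gamma=\gamma(\xi)=c_0\min(1,\sqrt\xi).
$$

**Lemma 3.3.** *Let $f\in\mathbb C^n$ be supported in a nonempty set $F$. Put $u=Gf$ and $v_j=\mathrm e^{\gamma\operatorname{dist}(F,j)}u_j$. Then*

$$
N(v)\le C|v^*f|,\qquad \|v\|\le2\|u\|.
$$

*In particular, $\|u\|_S\le2\mathrm e^{-\gamma\operatorname{dist}(F,S)}\|u\|$ for every nonempty set $S$.*

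*Proof:* Let $\psi_j=\mathrm e^{\gamma\operatorname{dist}(F,j)}$. On every line, $|\psi_j-\psi_k|\le2\gamma\min(\psi_j,\psi_k)$. Therefore

$$
C_1T\le4KC_1\gamma^2\|v\|^2\le\tfrac14\xi\|v\|^2.
$$

Since $\psi=1$ on $F$, we have $(\psi^2u)^*Zu=v^*f$, and (5) gives the first bound. Next apply (5) with $\psi-1$, which vanishes on $F$ and has the same $T$. This gives $\xi\|v-u\|^2\le\xi\|v\|^2/4$, and hence $\|v\|\le2\|u\|$. $\square$

We shall repeatedly use the elementary bound

$$
\int_0^1\xi^\beta\mathrm e^{-cr\sqrt\xi}\,\mathrm d\xi\le Cr^{-2\beta-2},\qquad \beta\in\{-\tfrac12,0,\tfrac12\}. \tag{7}
$$

## 4 Bounds for networks with arbitrary topology

The only geometric fact needed here is that a network of large radius contains a long path. Suppose that a path of $\ell$ distinct nodes starts at $i$. At one of these nodes, $|v_j|^2\le\|v\|^2/\ell$. Cauchy–Schwarz along the path then gives

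$$
|v_i|^2\le2\|v\|^2/\ell+2K\ell E(v)\le C\big(\ell+(\xi\ell)^{-1}\big)N(v). \tag{8}
$$

**Lemma 4.1.** *Let $r\ge1$ and $S_r(i)\ne\emptyset$. Put $u=G\mathbf 1_i$, $v_j=\mathrm e^{\gamma\operatorname{dist}(i,j)}u_j$ and $\nu=\xi^{-1/2}+(\xi r)^{-1}$. Then*

$$
N(v)\le C\nu,\qquad \|u\|^2_{S_p(i)}\le C\xi^{-1}\nu\,\mathrm e^{-2\gamma p}\qquad(\xi\le1,\ p\ge0), \tag{9}
$$

$$
\|u\|_{S_p(i)}\le C\xi^{-2}\mathrm e^{-c_0p}\qquad(\xi\ge1,\ p\ge1). \tag{10}
$$

*Proof:* For $\xi\le1$, use (8) with $\ell=\min(r,\lceil\xi^{-1/2}\rceil)$. Together with Lemma 3.3 it gives $N(v)^2\le C|v_i|^2\le C\nu N(v)$, which proves (9).

For $j\ne i$, the equation $(Zu)_j=0$ implies $\xi d_j|u_j|\le|(Lu)_j|$. Thus $\|u\|_{S_p(i)}\le C\xi^{-1}\|u\|_{S_{p-1}(i)}$. Now (10) follows from Lemma 3.3 and $\|u\|\le K/\xi$. $\square$

**Theorem 4.2.** *Consider the system (1) with Assumption 2.1, a node $i$ and an integer $r\ge1$.*

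*(i) The remote share of the frequency satisfies $k_i(S_r(i))\le Cm_ir^{-3}$.*

*(ii) Let a second network satisfy Assumption 2.1 with the same $K$. Suppose that the two subnetworks induced on $\{j:\operatorname{dist}(i,j)\le r\}$ coincide, including all $w_e,m_j,d_j,b_j$. If all ratios in both networks are at most $\overline\eta$, then the two values of $\operatorname{Var}\omega_i$ differ by at most $C\overline\eta r^{-3}$.*

*Proof:* If $S_r(i)$ is empty, both statements are trivial. Assume that it is not.

(i) By Lemma 4.1 and (7),

$$
\frac{k_i(S_r(i))}{m_i}\le C\int_0^1(\xi^{1/2}+r^{-1})\mathrm e^{-2\gamma r}\,\mathrm d\xi+C\mathrm e^{-2c_0r}\int_1^\infty\xi^{-2}\,\mathrm d\xi\le Cr^{-3}.
$$

(ii) If $r=1$, part (i) shows that both variances are within $C\overline\eta$ of $\eta_i/(2m_i)$. Let $r\ge2$ and $p=\lfloor r/2\rfloor$. By (i), the nodes of $S_p=S_p(i)$ contribute at most $C\overline\eta r^{-3}$ in either network.

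Let $u,u'$ be the vectors $G\mathbf 1_i$ of the two networks. On the first network, put $z=u-u'$ at distances at most $r$ from $i$, and $z=0$ elsewhere. The contributions of $B_p=B_p(i)$ differ by at most

$$
C\overline\eta\int_0^\infty\xi^2\|z\|_{B_p}\big(\|u\|+\|u'\|\big)\,\mathrm d\xi. \tag{11}
$$

We have $Zz=0$ on $B_r(i)$. Apply (5) to $z$, with $\psi$ equal to $1$ up to distance $p$, equal to $0$ from distance $r$ on, and linear in the distance in between. This gives

$$
\|z\|_{B_p}\le C(\xi r^2)^{-1/2}\big(\|u\|_{S_p}+\|u'\|_{S_p}\big).
$$

For $r^{-2}\le\xi\le1$, the integrand in (11) is therefore at most $C\xi\nu\mathrm e^{-\gamma p}$, by (9). The same bound holds for $\xi\le r^{-2}$, because $\|z\|\le\|u\|+\|u'\|$ and $\gamma p\le1$. For $\xi\ge1$ the integrand is at most $C\xi^{-3/2}\mathrm e^{-c_0p}$, by (10). Now (7) completes the proof. $\square$

Wang et al. asked whether the frequency variances remain independent of the topology when the ratio is non-uniform. Part (ii) shows that, for given local weights, the dependence on the topology beyond distance $r$ is at most of order $r^{-3}$. Thus, for bounded ratios, a frequency variance can be computed to accuracy $\varepsilon$ from the Lyapunov equation of a ball of radius $O(\varepsilon^{-1/3})$.

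Part (i) also covers slowly varying ratios. If $|\eta_j-\eta_k|\le\varepsilon$ on every line, then

$$
\Big|\operatorname{Var}\omega_i-\frac{\eta_i}{2m_i}\Big|\le\frac{\varepsilon}{2m_i}\sum_{r\ge1}k_i(S_r(i))\le C\varepsilon.
$$

For the lines, there is a bound for each source of disturbance.

**Theorem 4.3.** *Consider the system (1) with Assumption 2.1. For every node $i$ and integer $r\ge1$,*

$$
\sum_{e:\ \operatorname{dist}(e,i)\ge r}w_ea_e(i)\le\frac Cr.
$$

*Consequently,*

$$
\sum_{e\in\mathcal E}w_ea_e(S_r(e))\le\frac{Cn}{r}. \tag{12}
$$

*Proof:* We may assume $S_r(i)\neq\emptyset$. Take $u,v$ as in Lemma 4.1 and put

$$
E_r=\sum_{e:\ \operatorname{dist}(e,i)\ge r}w_e|f_e^\top u|^2.
$$

Since $G^\top=G$, the first sum in the theorem is $(2d_i/\pi)\int_0^\infty E_r\,\mathrm d\xi$. For $\xi\ge1$, (10) gives $E_r\le C\xi^{-4}\mathrm e^{-2c_0r}$. By (7), it remains to show that

$$
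E_r\le C\xi^{-1/2}\mathrm e^{-2\gamma r}\qquad(\xi\le1). \tag{13}
$$

Each line $(j,k)$ in the sum satisfies

$$
|u_j-u_k|\le\mathrm e^{-\gamma r}\big(|v_j-v_k|+\gamma|v_j|+\gamma|v_k|\big).
$$

Hence $E_r\le C\mathrm e^{-2\gamma r}N(v)$, and (9) gives (13) for $\xi\ge r^{-2}$.

For $\xi\le r^{-2}$ it suffices to prove $E(u)\le C\xi^{-1/2}$. Put $\theta_j=d_j-\mathrm i\xi m_j$. Subtract a constant from $u$ to obtain $\tilde u$ with $\sum_j\theta_j\tilde u_j=0$. The matrix $Z$ maps the all-ones vector to $\mathrm i\xi\bar\theta$, so $\tilde u^*Z\tilde u=\tilde u^*Zu$. By (4), $N(\tilde u)\le C|\tilde u_i|$.

We claim that $|\tilde u_i|^2\le C\xi^{-1/2}N(\tilde u)$. Let $\ell=\lceil\xi^{-1/2}\rceil$. If $S_\ell(i)\ne\emptyset$, the claim is (8). Otherwise $|\tilde u_i-\tilde u_j|^2\le K\ell E(\tilde u)$ for all $j$, and the claim follows from

$$
\tilde u_i=\frac{\sum_j\theta_j(\tilde u_i-\tilde u_j)}{\sum_j\theta_j},\qquad \sum_j|\theta_j|\le(1+K^2)\Big|\sum_j\theta_j\Big|.
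$$

Therefore $E(u)\le N(\tilde u)\le C\xi^{-1/2}$, which proves (13). Summing over $i$ gives (12). $\square$

By (12), at most $Cn/(\varepsilon r)$ lines have a remote share above $\varepsilon$. Moreover, one distant node has little effect on any line. Many distant nodes together can nevertheless have a large effect on a particular line, as we show next.

## 5 Bounds for a given line in terms of the cycle space

Let $f$ be balanced and supported in $U\subsetneq\mathcal V$, and put $y=L^\dagger f$. Let $y_U$ minimize $E(y-g)$ over the real vectors $g$ supported in $U$. Then $Ly_U=f$ on $U$, and $y-y_U$ is orthogonal to $y_U$ for the form $E$. Define

$$
\Delta_f(U)=E(y-y_U)=f^\top L^\dagger f-f^\top L_U^{-1}f, \tag{14}
$$

where $L_U$ is the principal submatrix indexed by $U$, and $f$ is restricted to $U$ in the last term.

For a line $e$ with both ends in $U$, the number $\Delta_e(U)=\Delta_{f_e}(U)$ is the decrease of $R_e$ when all nodes outside $U$ are merged into one. It involves neither inertia nor damping. By Appendix A.1, for a line,

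$$
\max_j|y_j|\le K,\qquad \|y_U\|\le K|U|^{1/2}. \tag{15}
$$

**Remark 5.1.** Let $H$ be the matrix with columns $\sqrt{w_e}f_e$, and let $H_U$ consist of its rows in $U$. The kernel of $H$ is the weighted cycle space in the formula of Wang et al., and the kernel of $H_U$ is that of the merged network. The projections onto these kernels are $I-H^\top L^\dagger H$ and $I-H_U^\top L_U^{-1}H_U$. If $Y_1,Y_2,\dots$ complete an orthonormal basis of the first kernel to one of the second, then

$$
\Delta_e(U)=w_e^{-1}\sum_tY_t(e)^2.
$$

Thus $\Delta_e(U)$ measures the cycles through $e$ that are created by the merging.

For nonempty sets $B\subset W\subsetneq\mathcal V$, let $\Gamma(B,W)$ be the least constant such that

$$
\|u\|_B^2\le|B|\,\Gamma(B,W)\,E(u)\quad\text{for all $u$ supported in $W$}.
$$

It is at most the largest effective resistance from a node of $B$ to $\mathcal V\setminus W$.

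For real vectors $g,h$, define

$$
\mathcal A_S(g,h)=\frac2\pi\int_0^\infty\sum_{j\in S}d_j\operatorname{Re}\big[(GLg)_j\overline{(GLh)_j}\big]\,\mathrm d\xi.
$$

This form is positive semidefinite, and $\mathcal A_S(y,y)=a_f(S)$. By Lemma 3.1 and polarization,

$$
\mathcal A_S(g,h)+\mathcal A_{\mathcal V\setminus S}(g,h)=g^\top Lh. \tag{16}
$$

In particular, $\mathcal A_S(g,g)\le E(g)$ and $\int_0^\infty\|GLg\|^2\,\mathrm d\xi\le CE(g)$.

**Lemma 5.2.** *(i) For real $g$ and $\rho\ge1$,*

$$
\int_0^\infty\mathrm e^{-2\gamma\rho}\|GLg\|^2\,\mathrm d\xi\le C\rho^{-2}\|g\|^2.
$$

*(ii) Let $B\subset W\subsetneq\mathcal V$ and $\sigma=\operatorname{dist}(B,\mathcal V\setminus W)$. If $h$ is real and $Lh=0$ on $W$, then*

$$
\mathcal A_B(h,h)\le C\sigma^{-2}|B|\,\Gamma(B,W)\,E(h).
$$

*Proof:* (i) For $\xi\le1$, write $GLg=g-G(Z-L)g$. Since $\|Z-L\|\le2K\xi$, we get $\|GLg\|\le C\|g\|$. For $\xi\ge1$, we have $\|GLg\|\le C\|g\|/\xi$. Now integrate and use (7).

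(ii) Put $u=GLh$ and $\psi_j=\max(0,1-\operatorname{dist}(B,j)/\sigma)$. The vector $\psi$ is supported in $W$, where $Zu=0$. By (5), $E(\psi u)\le C\sigma^{-2}\|u\|^2$. Since $\psi=1$ on $B$,

$$
\|u\|_B^2\le C\sigma^{-2}|B|\,\Gamma(B,W)\|u\|^2.
$$

Integration over $\xi$ gives the claim. $\square$

**Theorem 5.3.** *Consider the system (1) with Assumption 2.1. Let $f\neq0$ be balanced and supported in $B\subsetneq\mathcal V$, and put $S=\mathcal V\setminus B$.*

*(i) If $U\subset B$ contains the support of $f$, then*

$$
\sqrt{a_f(S)}\le\sqrt{\Delta_f(U)}+C\frac{\|y_U\|}{\operatorname{dist}(U,S)}. \tag{17}
$$

*(ii) If $B\subset W\subsetneq\mathcal V$, then*

$$
\sqrt{a_f(S)}\ge\sqrt{\Delta_f(W)}-C\,\frac{\|y_B\|+\sqrt{|B|\,\Gamma(B,W)\,\Delta_f(B)}}{\operatorname{dist}(B,\mathcal V\setminus W)}. \tag{18}
$$

*Proof:* (i) By the triangle inequality for $\mathcal A_S$ and (16),

$$
\sqrt{a_f(S)}\le\sqrt{E(y-y_U)}+\sqrt{\mathcal A_S(y_U,y_U)}.
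$$

Put $\rho=\operatorname{dist}(U,S)$. The support of $Ly_U$ is at distance at least $\rho-1$ from $S$. Lemma 3.3 therefore gives $\|GLy_U\|_S\le C\mathrm e^{-\gamma\rho}\|GLy_U\|$. Lemma 5.2(i) now yields (17).

(ii) Put $h=y-y_W$ and $\sigma=\operatorname{dist}(B,\mathcal V\setminus W)$. Then $Lh=0$ on $W$ and $y^\top Lh=E(h)=\Delta_f(W)$. We may assume $E(h)>0$. By (16),

$$
E(h)=\mathcal A_S(y,h)+\mathcal A_B(y-y_B,h)+\mathcal A_B(y_B,h).
$$

By Cauchy–Schwarz, the first term is at most $\sqrt{a_f(S)E(h)}$. By Cauchy–Schwarz and Lemma 5.2(ii), the second is at most

$$
C\sigma^{-1}\sqrt{\Delta_f(B)\,|B|\,\Gamma(B,W)\,E(h)}.
$$

For the third term, Lemma 3.3 gives $\|GLh\|_B\le2\mathrm e^{-\gamma\sigma}\|GLh\|$. Hence, by Lemma 5.2(i),

$$
|\mathcal A_B(y_B,h)|\le C\Big(\int_0^\infty\mathrm e^{-2\gamma\sigma}\|GLy_B\|^2\,\mathrm d\xi\Big)^{1/2}\sqrt{E(h)}\le C\sigma^{-1}\|y_B\|\sqrt{E(h)}.
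$$

Adding the three bounds and dividing by $\sqrt{E(h)}$ proves (18). $\square$

The main terms in (17) and (18) are static. Inertia and damping enter only through the constant in the error terms.

## 6 The role of the network topology

We first determine the worst case for a given growth rate. The notation $\asymp$ means that the ratio of the two sides lies between two positive constants.

**Theorem 6.1.** *Fix $K\ge5$, $A\ge2$ and $\alpha\ge1$. Let $\Phi(r)$ be the supremum of $a_e(S_r(e))$ over all networks satisfying Assumption 2.1 and all lines $e$ with $|B_s(e)|\le As^\alpha$ for every integer $s\ge1$. Then, for integers $r\ge2$,*

$$
\Phi(r)\asymp\begin{cases}r^{\alpha-2},&1\le\alpha<2,\\ 1/\log r,&\alpha=2,\\ 1,&\alpha>2,\end{cases}
$$

*with constants depending only on $K,A,\alpha$.*

*Proof:* In this proof the constants may depend on $A$ and $\alpha$, and all balls are centred at $e$.

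*Upper bounds.* We may assume $S_r(e)\ne\emptyset$. Let $q\le r$, and let $\chi$ be real, supported in $B_q$ and equal to $1$ at both ends of $e$. Use (6) with $u=y$ and $\psi=1-\chi$. Since $\psi$ vanishes on the support of $Ly=f_e$, the bound (15) gives

$$
\Delta_e(B_q)\le E((1-\chi)y)\le K^2E(\chi).
$$

By (17),

$$
a_e(S_r(e))\le CE(\chi)+C\frac{|B_q|}{(r-q+1)^2}. \tag{19}
$$

For $\alpha<2$, take $q=\lfloor r/2\rfloor$ and $\chi_j=\max(0,1-\operatorname{dist}(e,j)/q)$. Then $E(\chi)\le K|B_q|/q^2$, so (19) is $O(r^{\alpha-2})$.

For $\alpha=2$, take $q=\lfloor\sqrt r\rfloor$ and

$$
\chi_j=\max\Big(0,\,1-\frac{\log(1+\operatorname{dist}(e,j))}{\log(1+q)}\Big).
$$

Summation over dyadic shells gives

$$
E(\chi)\le\frac{K}{\log^2(1+q)}\sum_{j\in B_q}(1+\operatorname{dist}(e,j))^{-2}\le\frac{C}{\log(1+q)}.
$$

The second term in (19) is $O(1/r)$. For $\alpha>2$, simply use $a_e(S_r(e))\le R_e\le K$.

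*Lower bounds.* For $\alpha=1$, the rings of Example 7.1 below give the bound. Since $\Phi$ increases with $\alpha$, it remains to treat $1<\alpha\le3$.

Put $n_t=2^{\lfloor(\alpha-1)\log_2(t+1)\rfloor}$ for $t\ge0$. Take a rooted tree of depth $s>r$ in which every node at level $t<s$ has $n_{t+1}/n_t\in\{1,2,4\}$ children. Join the roots of two copies by the line $e$, and set all weights, inertias and damping coefficients equal to $1$. The degrees are at most $5$ and $|B_q|\le2q^\alpha$, so the network is admissible.

The resistance from a root to level $q\le s$ of its tree is $P(q)=\sum_{t=1}^q1/n_t$. By the series and parallel laws,

$$
\Delta_e(B_q)=1-\frac{2P(q)}{1+2P(q)}=\frac1{1+2P(q)}. \tag{20}
$$

To bound $\Gamma$, let $u$ be supported in $B_s$. In either tree, let $\hat u_t$ be the root mean square of $|u|$ on level $t$, and let $E^{(t)}$ be the energy in the lines between levels $t-1$ and $t$. Minkowski's inequality gives $|\hat u_t-\hat u_{t-1}|\le(E^{(t)}/n_t)^{1/2}$. Since $\hat u_s=0$, Cauchy–Schwarz gives $\hat u_t^2\le P(s)E(u)$. Thus $\Gamma(B_r,B_s)\le P(s)$.

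Apply (18) with $B=B_r$ and $W=B_s$. By (15) and (20), the square of the error term is at most

$$
C\,\frac{r^\alpha}{(s-r)^2}\,\frac{P(s)}{P(r)}. \tag{21}
$$

Whenever (21) is at most $\Delta_e(B_s)/4$, we obtain $a_e(S_r(e))\ge\Delta_e(B_s)/4$. We choose $s$ as follows, with $\Lambda$ a large integer independent of $r$.

- If $1<\alpha<2$, then $P(q)\asymp q^{2-\alpha}$. For $s=\Lambda r$, (21) is at most $C\Lambda^{-\alpha}r^{\alpha-2}$, while $\Delta_e(B_s)\ge c\Lambda^{\alpha-2}r^{\alpha-2}$. Their ratio tends to zero as $\Lambda\to\infty$.
- If $\alpha=2$, then $P(q)\asymp\log(1+q)$. For $s=\Lambda r^2$, the ratio of (21) to $\Delta_e(B_s)$ is at most $C(\Lambda r)^{-2}\log^2(\Lambda r^2)$, which is small uniformly in $r$. For fixed $\Lambda$, $\Delta_e(B_s)\asymp1/\log r$.
- If $2<\alpha\le3$, then $P$ is bounded. Thus $\Delta_e(B_s)\ge c$, while (21) tends to zero as $s\to\infty$.

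This proves all the lower bounds. $\square$

We next identify the part of the variance that stays remote at every distance. Consider an infinite connected network satisfying the bounds of Assumption 2.1, and fix a node $o$. Let $\mathcal G_t$ be the subnetwork induced on $B_t=B_t(o)$, with Laplacian $L^{(t)}$ and contributions $a_f^{(t)}$. For a finitely supported balanced $f$, the free and wired resistances are the monotone limits

$$
R_f^{\mathrm F}=\lim_{t\to\infty}f^\top(L^{(t)})^\dagger f,\qquad R_f^{\mathrm W}=\lim_{s\to\infty}f^\top L_{B_s}^{-1}f.
$$

Here $L_{B_s}$ is a principal submatrix of the Laplacian of the infinite network.

**Theorem 6.2.** *In this setting,*

$$
\lim_{r\to\infty}\ \limsup_{t\to\infty}\ \big|a_f^{(t)}(B_t\setminus B_r)-(R_f^{\mathrm F}-R_f^{\mathrm W})\big|=0. \tag{22}
$$

*Hence the remote share of every line vanishes in this limit if and only if every harmonic function of finite energy on the infinite network is constant.*

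*Proof:* Let $B_s$ contain the support of $f\ne0$. For $t>s$, the matrix $L_{B_s}$ and the vector $y_{B_s}$ of $\mathcal G_t$ do not depend on $t$. By (14), $\Delta_f(B_s)$ tends to $R_f^{\mathrm F}-R_f^{\mathrm W}$ as first $t\to\infty$ and then $s\to\infty$.

Apply (17) with $U=B_q$ and $B=B_r$. Letting $t$, then $r$, then $q$ tend to infinity gives the upper bound in (22).

For the lower bound, fix $r$ and apply (18) with $W=B_s$. Every node of $B_r$ is within distance $2s$ of a node outside $B_s$, so $\Gamma(B_r,B_s)\le2Ks$. The error in (18) is therefore $O(s^{-1/2})$, uniformly in $t>s$. Letting $t$ and then $s$ tend to infinity gives

$$
\liminf_{t\to\infty}a_f^{(t)}(B_t\setminus B_r)\ge R_f^{\mathrm F}-R_f^{\mathrm W}.
$$

This proves (22). The last assertion follows from Appendix A.2. $\square$

**Remark 6.3.** Suppose that the ratio is $\eta_0$ on $B_r$ and $\eta_1$ elsewhere. By (3), in the sense of the limit (22),

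$$
\operatorname{Var}\delta_e\longrightarrow\frac{\eta_0}2R_e^{\mathrm W}+\frac{\eta_1}2\big(R_e^{\mathrm F}-R_e^{\mathrm W}\big). \tag{23}
$$

This is an explicit formula for a non-uniform ratio, and the inertia is absent from it, as it is from the line variance in (2). For example, the $3$-regular tree with unit weights has $R_e^{\mathrm F}=1$ and $R_e^{\mathrm W}=2/3$. The limit (23) is then $(2\eta_0+\eta_1)/6$, so one third of the weight lies on arbitrarily distant nodes. By Theorem 4.2, the frequency variances at the two ends of the same line are given by $\eta_0$ alone in this limit.

## 7 Case study

We treat two examples analytically. The first shows that the orders in Section 4 are sharp.

**Example 7.1 (Rings).** Take the ring $\mathbb Z/n\mathbb Z$ with all $w_e,m_j,d_j$ equal to $1$, and let $e=(0,1)$. For fixed $\xi>0$ and $j$, Fourier diagonalization gives

$$
\lim_{n\to\infty}G_{j0}=\frac1{2\pi}\int_{-\pi}^{\pi}\frac{\mathrm e^{\mathrm ij\varphi}\,\mathrm d\varphi}{2-2\cos\varphi-\xi^2+\mathrm i\xi}=\frac{\mathrm e^{-\kappa|j|}}{2\sinh\kappa}.
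$$

Here $2\cosh\kappa-2=\mathrm i\xi-\xi^2$, $\operatorname{Re}\kappa>0$, and $|\kappa|\sim\sqrt\xi$ as $\xi\to0$.

Let $r$ be large, $r^{-2}/2\le\xi\le r^{-2}$ and $r<j\le2r$. Then the limits satisfy $|G_{j0}|\ge cr$ and $|G_{j0}-G_{j1}|\ge c$. By Fatou's lemma,

$$
\liminf_{n\to\infty}k_0(S_r(0))\ge cr^{-3},\qquad \liminf_{n\to\infty}a_e(S_r(e))\ge cr^{-1}.
$$

By monotonicity in $r$, these bounds hold for all $r\ge1$ with a smaller $c$. All nodes of a ring are equivalent, and so are all lines. Hence the orders in Theorems 4.2 and 4.3 cannot be improved. Since $|B_s(e)|\le2s$, this also gives the lower bound for $\alpha=1$ in Theorem 6.1.

**Example 7.2 (A tie line between two meshed areas).** Take two copies of the square mesh $\{-t,\dots,t\}^2$ and join their centres by a line $e$. Let all weights be $1$, so that $R_e=1$. The inertias and damping coefficients are arbitrary within Assumption 2.1. We claim that, as $r\to\infty$ and uniformly in $t\ge2r\log^2r$,

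$$
a_e(S_r(e))=\frac{\pi}{\log r}\Big(1+O\Big(\frac{\log\log r}{\log r}\Big)\Big). \tag{24}
$$

Let $P(s)$ now be the resistance in $\mathbb Z^2$ from the origin to the nodes at graph distance $s$. By Appendix A.3, $P(s)=(2\pi)^{-1}\log s+O(1)$. As in (20), for $s\le t$,

$$
\Delta_e(B_s)=\frac1{1+2P(s)}=\frac{\pi}{\log s+O(1)}.
$$

Within either mesh, a vector supported in $B_s$ vanishes at distance $2s$ or more from any node of $B_r\subset B_s$. Extending it by zero to $\mathbb Z^2$ shows that $\Gamma(B_r,B_s)\le P(2s)$.

Choose $q=\lceil r/\log^2r\rceil$ and $s=\lceil r\log^2r\rceil$, and apply Theorem 5.3 with $U=B_q$, $B=B_r$ and $W=B_s$. We have $|B_q|=O(q^2)$, $|B_r|=O(r^2)$ and $\Gamma(B_r,B_s)\Delta_e(B_r)=O(1)$. Thus both error terms are $O(\log^{-2}r)$. Both $\Delta_e(B_q)$ and $\Delta_e(B_s)$ have the form of the right side of (24), which proves the claim.

Under a uniform ratio, the variance in a line that belongs to no cycle depends only on that ratio and the line's own weight (Wang et al., 2023, Corollary 6.4). The tie line is such a line, yet it attains the worst order of remote dependence allowed by quadratic growth. To halve its remote share, the radius must asymptotically be squared.

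## 8 Conclusion

For the linearized lossless model with independent white-noise disturbances and bounded parameters, we have determined how far the uniformity of the disturbance-damping ratio must extend for the explicit variance formulas to be accurate. Local uniformity suffices for every frequency and for most lines. For a particular line, the answer is governed by the cycles that close through the remote part of the network. Their effect can decay only logarithmically under quadratic growth, and it need not decay under faster growth.

The constants in the estimates depend on $K$ and have not been optimized. For a lightly damped grid, the asymptotic rates may therefore appear only at large distances. The intermediate distances, lossy lines and correlated disturbances are not treated here.

## References

Benjamini, I., Lyons, R., Peres, Y. and Schramm, O. (2001). Uniform spanning forests. *Annals of Probability* 29, 1–65.

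Bernardin, C., Kannan, V., Lebowitz, J. L. and Lukkarinen, J. (2012). Harmonic systems with bulk noises. *Journal of Statistical Physics* 146. arXiv:1110.5432.

Bonetto, F., Lebowitz, J. L. and Lukkarinen, J. (2004). Fourier's law for a harmonic crystal with self-consistent stochastic reservoirs. *Journal of Statistical Physics* 116. arXiv:math-ph/0307035.

Combes, J. M. and Thomas, L. (1973). Asymptotic behaviour of eigenfunctions for multiparticle Schrödinger operators. *Communications in Mathematical Physics* 34, 251–270.

Duan, C., Nishikawa, T. and Motter, A. E. (2022). Prevalence and scalable control of localized networks. *Proceedings of the National Academy of Sciences* 119. arXiv:2208.05980.

Haehne, H., Schmietendorf, K., Tamrakar, S., Peinke, J. and Kettemann, S. (2019). Propagation of wind-power-induced fluctuations in power grids. *Physical Review E* 99. arXiv:1809.09098.

Lawler, G. F. and Limic, V. (2010). *Random Walk: A Modern Introduction*. Cambridge University Press.

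Lyons, R. and Peres, Y. (2016). *Probability on Trees and Networks*. Cambridge University Press.

Motee, N. and Sun, Q. (2017). Sparsity and spatial localization measures for spatially distributed systems. *SIAM Journal on Control and Optimization* 55. arXiv:1402.4148.

Wang, Z., Xi, K., Cheng, A., Lin, H. X., Ran, A. C. M., van Schuppen, J. H. and Zhang, C. (2023). Synchronization of power systems under stochastic disturbances. *Automatica* 151. arXiv:2108.04667.

Wu, X., Xi, K., Cheng, A., Lin, H. X., van Schuppen, J. H. and Zhang, C. (2023). Explicit formulas for the variance of the state of a linearized power system driven by Gaussian stochastic disturbances. arXiv:2302.06326.

## A Appendix

### A.1 Potentials and effective resistances

We use the following standard facts (Lyons and Peres, 2016, Chapter 2). If $u$ vanishes on a nonempty set $F$, then $|u_j|^2\le R(j\leftrightarrow F)E(u)$, where $R(j\leftrightarrow F)$ is the effective resistance. Merging nodes or adding lines does not increase effective resistances. The potential of a unit current between two nodes lies between its values at those nodes, and the difference of these values is the effective resistance.

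The vector $y=L^\dagger f_e$ has mean zero, so $\max_j|y_j|\le R_e\le K$. The vector $y_U$ is the potential of the same current in the merged network, with value zero at the merged node. Its entries are therefore also at most $K$ in modulus. This gives (15).

### A.2 Free and wired resistances

On an infinite, connected, locally finite network, a function $h$ is harmonic of finite energy if $Lh=0$ and $E(h)<\infty$. The equality $R_e^{\mathrm F}=R_e^{\mathrm W}$ holds for every line if and only if all such functions are constant (Benjamini et al., 2001, Section 7; Lyons and Peres, 2016, Chapter 9).

### A.3 The resistance of the square lattice

Consider simple random walk on $\mathbb Z^2$ started at the origin. Its expected number of visits to the origin before it leaves the Euclidean disc of radius $s$ is $(2/\pi)\log s+O(1)$ (Lawler and Limic, 2010, Chapter 6). The resistance from the origin to the complement of the disc is one quarter of this number. The graph ball of radius $s$ lies between the discs of radii $s/\sqrt2$ and $s$. Hence $P(s)=(2\pi)^{-1}\log s+O(1)$.
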